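# The number of price rounds needed for Mean Field tracking with Piecewise Deterministic Markov Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast a Mean Field tracking problem for Piecewise Deterministic Markov Processes can be solved by a coordinator who only sends prices and observes consumption. The agents have two modes, a quadratic switching cost, a consumption bounded by one, and otherwise arbitrary private $C^1$ data. The squared tracking error carries a large weight $\kappa$. One round may contain any finite number of prices.

With unbounded jump intensities, the minimax excess cost after $k$ rounds is of order $\kappa/k$ up to a small multiple of $\sqrt\kappa$ rounds. Beyond a large multiple, it equals $\exp(-\Theta(k\log(1+\sqrt{k/\kappa})))$. Thus $\Theta(\sqrt\kappa)$ rounds are necessary and sufficient for every accuracy between $\exp(-\kappa^{1/4})$ and $1/2$. This remains true when the intensities are capped at a large multiple of $\log^2\kappa$. With a fixed cap, at least one, the number of rounds drops to $\Theta(\kappa^{1/3}\log^{2/3}(1/\varepsilon))$ for accuracies $e^{-\kappa}\le\varepsilon\le1/\kappa$.

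## 1 Introduction

This paper concerns the coordination of a large population of agents through prices. Séguret, Le Corre and Oudjane [1] model each agent by a Piecewise Deterministic Markov Process (PDMP for short), controlled by its jump intensity. They prove that the Stochastic Uzawa Algorithm of [2] converges almost surely, without giving a rate. A distinctive feature of their work is that the intensities are not bounded a priori. In their application, electric vehicles track a target profile under a quadratic penalty with a large weight $\kappa$. We ask how many rounds of prices *any* method needs in this situation, and whether unbounded intensities change the answer.

Conditional gradient methods give an error $O(\kappa/k)$ after $k$ rounds [3, 4], and converge linearly on some potential mean field games [5]. With accurate responses, accelerated dual ascent [6] reaches accuracy $\varepsilon$ in $O(\sqrt\kappa\log(\kappa/\varepsilon))$ rounds. Lower bounds for general convex optimization, sequential [6] or parallel [7, 8, 9], do not settle the question, because the dual function of a population of PDMPs is far from arbitrary. Its curvature has bounded trace, and for quadratic functions this lowers the complexity from $\kappa^{1/2}$ to $\kappa^{1/3}$, up to logarithms [10]. We know of no earlier lower bound on the number of rounds for this control problem.

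We work with two modes, quadratic costs and bounded consumption, and we allow any finite number of prices per round. The first contribution is an example on which about $\sqrt\kappa$ rounds are necessary. Until then, no method improves on $\kappa/k$ by more than a constant factor. The example uses the continuous state as a memory, so that an agent with two modes can descend a decision tree. The second contribution is that this bound is sharp and is followed by an abrupt transition: multiplying the number of rounds by a constant takes the minimax error from order $\sqrt\kappa$ to $\exp(-\Theta(\kappa^{1/4}))$. In particular, the classical complexity $\sqrt\kappa\log(1/\varepsilon)$ is not the right one for this model. Finally, a fixed cap on the intensities lowers the exponent from $1/2$ to $1/3$, while a cap equal to a large multiple of $\log^2\kappa$ does not.

Several ingredients come from convex optimization. Hiding alternatives behind ordered offsets is due to Nemirovski [7], and our second example adapts Nesterov's tridiagonal function [6]. The upper bound uses the potential of Karimi and Vavasis [11], acceleration over balls [12], and the rejection of long steps used in accelerated level methods [13]; see also [14].

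Section 2 states the problem and the main results. Section 3 estimates the curvature of the dual function. Section 4 proves the lower bounds, and Section 5 the matching upper bounds. The Appendix realizes the examples as PDMPs.

**Notation.** We set $\mathcal X=\{0,1\}\times[0,1]$. The norm, scalar product and closed balls of $L^2(0,1)$ are written $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $B(y,R)$. The letter $C$ denotes absolute constants, and $\asymp$ means equality up to absolute factors. We write
$$\vartheta(k):=k\log\big(1+\sqrt{k/\kappa}\big).$$

## 2 Problem formulation and main results

### Motivation

As in [1], an agent has a state $X_t=(Y_t,Z_t)\in\mathcal X$, $t\in[0,1]$, with initial law $m^0$. The continuous component follows $\dot Z_t=b(Y_t,Z_t)$, and the mode switches with intensity $\alpha(t,X_t)$. A control is a continuous real function $\alpha$ with $0\le\alpha\le\bar a$, where $\bar a\in[1,\infty]$. The case of [1] is $\bar a=\infty$. The mean consumption and the individual cost are
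$$v(\alpha)(t)=\mathbb E[p(t,X_t)],\qquad G(\alpha)=\mathbb E\Big[\int_0^1\big(c+\tfrac12\alpha^2\big)(t,X_t)\,dt+g(X_1)\Big].$$
For $\kappa\ge1$ and a target $r$, the Mean Field Control problem is
$$J^*=\min_\alpha J(\alpha),\qquad J(\alpha)=\frac\kappa2\|v(\alpha)-r\|^2+G(\alpha).$$
The *response* to a price $\lambda\in L^2(0,1)$ is the dynamic programming minimizer $\alpha[\lambda]$ of $G(\alpha)+\langle\lambda,v(\alpha)\rangle$, recalled in Section 3. We set $v[\lambda]=v(\alpha[\lambda])$.

### General assumptions

**Assumption 1.** The functions $b,p,c,g$ are $C^1$, and $b(i,0)=b(i,1)=0$ for $i=0,1$.

**Assumption 2.** The target $r$ is continuous, $|r|\le1$ and $|p|\le1$.

A *fleet* is a tuple $(b,p,c,g,m^0,r)$ satisfying these assumptions. For $\bar a=\infty$, every fleet satisfies the assumptions of [1].

### Problem formulation

A *protocol* is a measurable, possibly randomized, rule that knows only $\kappa$, $\bar a$ and $r$. In each round it chooses a finite list of prices, with repetitions allowed, as a function of past observations. Each price $\lambda$ goes to a fresh independent agent, who plays $\alpha[\lambda]$ and reports the path $p(\cdot,X_\cdot)$.

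After $k$ rounds, the protocol splits the population, in proportions $\pi_l$, among prices $\lambda_l$ that it has sent. It pays
$$\widehat J=\frac\kappa2\Big\|\sum_l\pi_lv[\lambda_l]-r\Big\|^2+\sum_l\pi_lG(\alpha[\lambda_l]).$$
The Stochastic Uzawa Algorithm is such a protocol, for any step sizes and sample sizes. We study
$$\mathcal E_k=\inf_{\text{protocols}}\ \sup_{\text{fleets}}\ \mathbb E[\widehat J-J^*],\qquad K(\varepsilon)=\min\{k\ge1:\mathcal E_k\le\varepsilon\}.$$

**Theorem 2.1.** *There is an absolute constant $C$ such that the following holds for $\kappa\ge C$ and $C\log^2\kappa\le\bar a\le\infty$.*

*(i) If $1\le k\le\sqrt\kappa/C$, then $\kappa/(Ck)\le\mathcal E_k\le8\kappa/k$.*

*(ii) If $k\ge C\sqrt\kappa$, then $e^{-C\vartheta(k)}\le\mathcal E_k\le e^{-\vartheta(k)/C}$.*

*(iii) If $e^{-\kappa}\le\varepsilon\le1/2$, then $K(\varepsilon)\asymp\sqrt\kappa+\kappa^{1/3}\log^{2/3}(1/\varepsilon)$.*

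**Theorem 2.2.** *There is an absolute constant $C$ such that, for $\kappa\ge C$, $1\le\bar a<\infty$ and $e^{-\kappa}\le\varepsilon\le1/\kappa$,*
$$C^{-1}\kappa^{1/3}\log^{2/3}(1/\varepsilon)\le K(\varepsilon)\le Ce^{2\bar a/3}\kappa^{1/3}\log^{2/3}(1/\varepsilon).$$

**Remark 2.1.** As in [1], no uniform bound is imposed on $c$, $g$ or the derivatives of the data. The hard fleets depend on the protocol and have rapidly oscillating consumption. Their terminal cost may be of order $\sqrt\kappa$. The constants are not optimized.

**Remark 2.2.** The lower bounds and the upper bound in (i) also hold with one distinct price per round. The other upper bounds use very many prices per round. They establish sharpness and do not provide a practical method.

**Remark 2.3.** At $\varepsilon=1/\kappa$, the exponent of $\kappa$ is $1/3$ for $\bar a=o(\log\kappa)$ and $1/2$ for $\bar a\ge C\log^2\kappa$. We do not determine it between these two ranges.

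Both theorems are proved at the end of Section 5.

## 3 Dual approach

Let $H(x)=\sup_{0\le a\le\bar a}(ax-a^2/2)$, so that $H'(x)=\min(x_+,\bar a)$. For a function $\varphi$, write $\Delta\varphi(t,i,z)=\varphi(t,i,z)-\varphi(t,1-i,z)$. Let $\varphi^\lambda$ be the continuous solution, in integral form along the flow, of
$$(\partial_t+b\,\partial_z)\varphi^\lambda=H(\Delta\varphi^\lambda)-c-\lambda p,\qquad\varphi^\lambda(1,\cdot)=g.\tag{3.1}$$
It exists by [1, Lemma A.2] if $\bar a=\infty$. Otherwise $H$ is Lipschitz and Picard iteration applies. The response is $\alpha[\lambda]=H'(\Delta\varphi^\lambda)$.

Dynkin's formula [15] gives, for every control $\alpha$,
$$
\begin{aligned}
G(\alpha)+\langle\lambda,v(\alpha)\rangle-\int\varphi^\lambda(0,\cdot)\,dm^0
&=\mathbb E^\alpha\!\int_0^1\big(\tfrac12\alpha^2-\alpha\Delta\varphi^\lambda+H(\Delta\varphi^\lambda)\big)dt\\
&\ge\tfrac12\,\mathbb E^\alpha\!\int_0^1(\alpha-\alpha[\lambda])^2dt.
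\end{aligned}\tag{3.2}
$$
The same identity holds from any initial time and state. Hence $\varphi^\lambda$ is the value function, and
$$|\varphi^\lambda-\varphi^\mu|\le\|\lambda-\mu\|,\qquad|\alpha[\lambda]-\alpha[\mu]|\le2\|\lambda-\mu\|.\tag{3.3}$$
The opposite of the dual function is the $\kappa^{-1}$-strongly convex function
$$S(\lambda)=\frac{\|\lambda\|^2}{2\kappa}+\langle\lambda,r\rangle-\min_\alpha\big(G(\alpha)+\langle\lambda,v(\alpha)\rangle\big).$$

The next lemma explains the role of the cap. With a fixed cap, a single operator of bounded trace controls the curvature everywhere. In general, the operator depends on the region.

**Lemma 3.1.** *The function $S$ has the $17$-Lipschitz gradient $\nabla S(\lambda)=\lambda/\kappa+r-v[\lambda]$. For each ball $U$ of radius one, there is a positive semidefinite operator $A$ with $\operatorname{tr}A\le16e^8$ such that, for $\lambda,\mu\in U$,*
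$$S(\mu)\le S(\lambda)+\langle\nabla S(\lambda),\mu-\lambda\rangle+\tfrac12\big\langle(A+\kappa^{-1})(\mu-\lambda),\mu-\lambda\big\rangle.\tag{3.4}$$
*If $\bar a<\infty$, this also holds with $U=L^2(0,1)$ and $\operatorname{tr}A\le16e^{2\bar a}$.*

*Proof.* Set $h=\lambda-\mu$ and $D=\langle h,v[\mu]-v[\lambda]\rangle$. The last term of $S$, with its minus sign, is convex and has the subgradient $-v[\lambda]$. Its first order remainder between $\lambda$ and $\mu$ therefore lies in $[0,D]$.

Adding (3.2) for the pairs $(\alpha[\mu],\lambda)$ and $(\alpha[\lambda],\mu)$ gives
$$D\ge\tfrac12\,\mathbb E^{\alpha[\mu]}\int_0^1(\alpha[\lambda]-\alpha[\mu])^2dt.$$
Let $w(t,x)=\mathbb E^{\alpha[\lambda]}_{t,x}\int_t^1h(s)p(s,X_s)\,ds$. Dynkin's formula for $w$ under $\alpha[\mu]$ gives
$$D=\mathbb E^{\alpha[\mu]}\int_0^1(\alpha[\lambda]-\alpha[\mu])\,\Delta w\,dt.$$
By the Cauchy–Schwarz and Jensen inequalities,
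$$D\le2\,\mathbb E^{\alpha[\mu]}\!\int_0^1(\Delta w)^2dt\le4\sum_{i=0}^1\mathbb E^{\alpha[\mu]}\!\int_0^1\mathbb E^{\alpha[\lambda]}_{t,i,Z_t}\Big[\Big(\int_t^1h(s)p(s,X_s)\,ds\Big)^2\Big]dt.\tag{3.5}$$
In particular $D\le8\|h\|^2$, which proves the first assertion.

Suppose that two intensities satisfy $\alpha\le\beta\le\alpha+M$, with $\beta>0$. The density of the path law under $\alpha$ with respect to that under $\beta$ is
$$\prod_{\text{jumps}}\frac\alpha\beta\ \exp\int(\beta-\alpha)\,dt\le e^M.$$
For $U=B(y,1)$, this applies to all responses to prices in $U$, with $\beta=\alpha[y]+2$ and $M=4$, by (3.3). With a cap, it applies to all responses, with $\beta=M=\bar a$.

Replace both laws in (3.5) by the law under $\beta$, at the cost of a factor $e^{2M}$. Denote the resulting quadratic form by $\frac12\langle Ah,h\rangle$. Then $A$ is a mixture, of total mass $16e^{2M}$, of operators $f\otimes f$ with $\|f\|\le1$. This gives the trace bounds. ∎

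Fenchel's inequality gives $J(\alpha)\ge-S(\lambda)$ and $\widehat J\ge-S(\lambda)$. A direct computation gives $J(\alpha[\lambda])+S(\lambda)=\frac\kappa2\|\nabla S(\lambda)\|^2$. Thus the minimizer $\bar\lambda$ of $S$ satisfies
$$J^*=-S(\bar\lambda),\qquad\|\bar\lambda\|\le2\kappa,\qquad J(\alpha[\lambda])-J^*\le\frac\kappa2\|\nabla S(\lambda)\|^2.\tag{3.6}$$
In particular $\widehat J\ge J^*$.

## 4 Lower bounds

**Theorem 4.1.** *If $1\le k\le\sqrt\kappa/C$ and $\bar a\ge500\log^2\kappa$, then $\mathcal E_k\ge\kappa/(Ck)$.*

**Theorem 4.2.** *For all $k\ge1$ and $\bar a\in[1,\infty]$, one has $\mathcal E_k\ge(Ck)^{-1}e^{-C\vartheta(k)}$.*

The proofs are given in Sections 4.1 and 4.2. Both use a simplified model of an agent.

**Definition 4.1.** A *menu* consists of $m$ successive time windows, of total length at most $1/4$, and of a fee $\gamma_w\ge0$ and a profile $a_w$ for each word $w\in\{0,1\}^m$. The profiles are $C^1$, bounded by one, and vanish on $[0,1/2]$.

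In each window, the agent controls a jump intensity $\alpha\le\bar a$ at running cost $\alpha^2/2$. The parity of the number of jumps is the next letter of its word. It finally consumes $a_w$ and pays $\gamma_w$. A *menu fleet* is a uniform mixture of finitely many menus, together with a target satisfying Assumption 2.

The response of a menu to $\lambda$ is defined by backward induction. For a complete word, $V_w=\gamma_w+\langle\lambda,a_w\rangle$. In the window following a prefix $w$, solve
$$\dot y_i=H(y_i-y_{1-i}),\qquad y_i(\text{end})=V_{wi},\qquad i=0,1.\tag{4.1}$$
Set $V_w=y_0(\text{start})$, and use the intensity $H'(y_i-y_{1-i})$ when the current parity is $i$.

**Lemma 4.1.** *Fix a protocol, a menu fleet, and a strategy of total cost $J_0$ in that menu fleet. The worst expected error of the protocol over fleets is at least $\mathbb E[(\widehat J-J_0)_+]$, where the expectation refers to its run on the menu fleet.*

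This lemma is proved in the Appendix. We next show how to hide profiles from a protocol. With $s=(2t-1)_+$, the functions
$$e_\nu(t)=\sqrt2\,\big(\cos(2\nu\pi s)-\cos((2\nu+1)\pi s)\big),\qquad\nu\ge1,$$
are orthonormal, $C^1$, bounded by $3$, and vanish on $[0,1/2]$. Let $u_j=e_{\nu_j}$, where $1=\nu_0<\nu_1<\dots<\nu_n$ remain to be chosen.

We consider menu fleets whose target is a fixed multiple of $u_0$. Each word leads either to the *null option*, with zero fee and profile, or to one of $n$ options. Option $j$ has a fixed fee, and its profile is a fixed linear combination of $u_0,\dots,u_j$.

**Definition 4.2.** Such a menu fleet is a *chain with tolerance $\theta>0$* if the following holds for each $1\le i\le n$. Whenever $|\langle\lambda,u_j\rangle|\le\theta$ for all $j\ge i$, the response gives probability zero to the options $j>i$, and the other probabilities depend only on $(\langle\lambda,u_j\rangle)_{j\le i}$.

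**Lemma 4.2.** *Consider a chain with $n>k$. Suppose that some strategy costs at least $\Lambda>0$ less than every mixture of responses that avoids the options $j>k$. Then $\mathcal E_k\ge\Lambda/2$.*

*Proof.* Fix a protocol. Call round $i$ *good* if all its prices satisfy $\sup_{\nu\ge\nu_i}|\langle\lambda,e_\nu\rangle|\le\theta$, and stop the run at the first round that is not good. In a good round $i$, the law of the reports depends only on the prices and on $u_0,\dots,u_i$.

Once $\nu_0,\dots,\nu_{i-1}$ are fixed, the law of the stopped run up to the prices of round $i$ is therefore fixed. These prices are finitely many elements of $L^2(0,1)$, so their coefficients tend to zero. We can thus choose $\nu_i$ so large that the run stops at round $i$ with probability at most $1/(2k)$. Choose the indices after $\nu_k$ arbitrarily.

With probability at least $1/2$, all rounds are good, and no response uses an option $j>k$. Lemma 4.1 concludes. ∎

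### 4.1 Proof of Theorem 4.1

We use the *gain* $\Gamma=-V$.

**Lemma 4.3.** *Consider a window of length $\tau$, whose letters $0$ and $1$ have gains $\Gamma^0\ge0$ and $\Gamma^1$. If $\Gamma^1\le\Gamma^0$, no jump occurs and the initial gain is $\Gamma^0$. In all cases, for $e^{-\bar a\tau/4}\le\epsilon\le1$, the initial gain is at least*
$$\max\{\Gamma^0,\ (1-\epsilon)\Gamma^1-4/\tau\}.$$

*Proof.* The case $\Gamma^1\le\Gamma^0$ follows directly from (4.1). Otherwise $y_1$ is constant. In reversed time, $x=y_0-y_1$ starts from $\Gamma^1-\Gamma^0$ and satisfies $\dot x=-H(x)\le-\frac12x\min(x,\bar a)$.

If $x\ge\bar a$ during the first half of the window, its final value is at most $\epsilon\Gamma^1$. If not, $\dot x\le-x^2/2$ during the second half, and its final value is at most $4/\tau$. The initial gain is $\Gamma^1$ minus this final value. ∎

*Construction.* Take $n=2^D$ with $128k\le n<256k$. Since $k\le\sqrt\kappa/C$, we may assume $D\le\log\kappa$, so that $\bar a\ge500D^2$. Number the leaves of a complete binary tree from $1$ to $n$, from left to right. Leaves have height zero.

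There is a single menu, and the agent starts at the root. At a node of height $h$, it has two windows, each of length
$$\tau_h=\tfrac1{30}\big(2^{-h/2}+1/D\big).$$
The total length is less than $1/4$. If the first letter is $1$, the agent goes to the right child, whatever the second letter. The letters $01$ lead to the left child. The letters $00$ lead to the null option, whatever follows.

Leaf $j$ is option $j$, with fee and profile
$$\gamma=10^4n,\qquad a_j=(\omega_ju_0+u_j)/9.$$
Here $\omega_n=1$ and $\omega_j-\omega_{j+1}=2^{h/2}/(3n)$, where $h$ is the height of the lowest common ancestor of $j$ and $j+1$. Each height $h$ occurs $n2^{-h}$ times, so $1\le\omega_j\le2$ and $|a_j|\le1$.

*The fleet is a chain with tolerance one.* Suppose $|\langle\lambda,u_l\rangle|\le1$ for $l\ge i$, and put $M=-\langle\lambda,u_0\rangle/9$. The gains of the leaves $l\ge i$ satisfy
$$|\Gamma_l-(M\omega_l-\gamma)|\le1.$$
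Consider a node of height $h$ whose left subtree contains $i$, and let $j\ge i$ be the last leaf of that subtree. Let $\Gamma^0\ge0$ and $\Gamma^1$ be the gains of the two letters of its first window. We claim that $\Gamma^1\le\Gamma^0$.

The gain $\Gamma^1$ is at most the maximum of zero and of the leaf gains in the right subtree. If $2M\le\gamma-1$, this maximum is zero and the claim holds. Otherwise $M\ge2500n$, and
$$\Gamma^1\le\max\{0,\ M\omega_{j+1}-\gamma+1\}.$$
Since $\bar a\ge500D^2$, Lemma 4.3 applies to every window with $\epsilon=1/(16n)$. Apply it once per level, along the path to leaf $i$. Using $\Gamma_i\le2M$ and $\sum_{h'\le h}4/\tau_{h'}\le410\cdot2^{h/2}$, we get
$$\Gamma^0\ge(1-\epsilon)^h\Gamma_i-410\cdot2^{h/2}\ge M\omega_j-\gamma-1-2Mh\epsilon-410\cdot2^{h/2}.$$
Now $2h\epsilon\le2^{h/2}/(6n)$, so
$$\Gamma^0-(M\omega_{j+1}-\gamma+1)\ge2^{h/2}\Big(\frac M{6n}-412\Big)\ge0.$$
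This proves the claim.

At each such node, the agent never turns right, and the gain depends only on the left subtree. Every path to a leaf beyond $i$ turns right at one of these nodes. Induction along the ancestors of $i$ gives both requirements of Definition 4.2.

*A good strategy.* In each window, use a constant intensity until the first jump, and zero afterwards. Choose it so that the first window of a node has jump probability $1/2$. In the second window, jump only if the first letter was $0$, and then with probability $1-2^{-D}$.

These intensities are at most $30D^2\le\bar a$. A window with intensity $\alpha$ costs at most $\alpha/2$ in expectation, so the expected effort is at most $30D^3\le Cn$. The probabilities $q_j$ of the leaves satisfy $q_j\le1/n$ and $\sum q_j\ge1/2$.

Set $\rho=\sum q_j\omega_j\in[1/2,2]$, and choose the target $r=\rho u_0/9$. The strategy then costs at most
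$$\frac{\kappa}{162\,n}+Cn.$$

*Conclusion.* Consider a mixture whose leaf probabilities $q'_j$ are supported on $j\le k$. Its mean consumption $v$ satisfies
$$81\|v-r\|^2=\Big(\rho-\sum q_j'\omega_j\Big)^2+\sum (q_j')^2\ge\frac1{64k}.$$
Indeed, the first term is at least $1/16$ if $\sum q'_j\le1/8$, and the second is at least $1/(64k)$ otherwise. The mixture therefore costs at least $\kappa/(162\cdot128\,k)-Ck$ more than the good strategy. For $k/\sqrt\kappa$ small enough, Lemma 4.2 gives the result. ∎

### 4.2 Proof of Theorem 4.2

Take $n=k+1$ menus, each with one window of length $1/4$. In menu $j$, the letter $0$ gives the null option. The letter $1$ gives option $j$, with profile $(u_j-u_{j-1})/6$ and a fee $\theta>0$. This is a chain with tolerance $\theta$, because every option $j>i$ in Definition 4.2 has positive cost. Let $q_0=1/8$ and $r=-q_0u_0/(6n)$.

A response makes at most one jump. If $m(t)$ is its survival probability and $q$ its jump probability, its effort is
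$$\int\frac{\dot m^2}{2m}=2\int\Big(\frac{d}{dt}\sqrt m\Big)^2\ge\psi(q):=8\big(1-\sqrt{1-q}\big)^2.$$
The function $\psi$ is convex on $(-\infty,1]$ and minimal at $0$. On $[0,1/8]$, it satisfies $0\le\psi'(q)\le5q$. For such $q$, the effort $\psi(q)$ is attained by taking $\sqrt m$ affine, with intensities at most $\psi'(q)\le1$.

Set $\beta=\kappa/(72n^2)$ and $q_{n+1}=0$, and define
$$Q(q)=\frac1n\sum_{j=1}^n\psi(q_j)+\beta\sum_{j=0}^n(q_j-q_{j+1})^2.$$
A mixture with jump probabilities $q_1,\dots,q_n$ costs at least $Q(q)$. Each $q\in[0,1/8]^n$ is attained by a strategy of cost at most $Q(q)+\theta$.

Let $q$ minimize $Q$ under the constraint $q_n=0$. Truncation to $[0,q_0]$ does not increase $Q$. We may thus take $q_j\in[0,q_0]$, and $(q_1,\dots,q_{n-1})$ is then also a minimizer over $(-\infty,1)^{n-1}$. With $d_j=q_{j-1}-q_j$, stationarity gives, for $1\le j<n$,
$$0\le d_j-d_{j+1}=\frac{\psi'(q_j)}{2\beta n}\le s^2q_j,\qquad s:=\sqrt{\frac5{2\beta n}}=\sqrt{\frac{180n}\kappa}.$$
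All the $d_j$ are nonnegative, since $d_n=q_{n-1}\ge0$. The numbers $R_j=d_j+sq_{j-1}$ satisfy
$$R_j=(1+s)d_j+sq_j\le(1+s)^2R_{j+1},\qquad R_1\ge sq_0,\qquad R_n=(1+s)d_n.$$
Therefore $d_n\ge sq_0(1+s)^{-2n}$.

Replacing $q_n=0$ by $x\in[0,1/8]$ changes $Q$ by at most $-2\beta d_nx+2\beta(1+s^2)x^2$. The choice $x=d_n/(2(1+s^2))$ lowers $Q$ by at least
$$\frac{\beta d_n^2}{2(1+s^2)}\ge\frac5{256\,n}(1+s)^{-4n-2}.$$
Take $\theta$ equal to half of the last quantity, and apply Lemma 4.2. Since $s\le19\sqrt{k/\kappa}$, the result follows. ∎

## 5 Subspace Algorithm

We use twice the following elementary induction. If $\sigma_\nu=2/(\nu+1)$ and $B\ge0$, then
$$f_\nu\le(1-\sigma_\nu)f_{\nu-1}+B\sigma_\nu^2\ \text{ for all }\nu\ge1\quad\Longrightarrow\quad f_\nu\le\frac{4B}{\nu+1}.\tag{5.1}$$
The first use is the classical conditional gradient bound [3, 4].

**Lemma 5.1.** *For all $k\ge1$, one has $\mathcal E_k\le8\kappa/k$.*

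*Proof.* Let $v_0=0$. In round $\nu$, send the price $\kappa(v_{\nu-1}-r)$. Give its response the weight $\sigma_\nu$, and the previous mixture the weight $1-\sigma_\nu$. Let $v_\nu$ be the mean consumption of the new mixture.

The response minimizes the cost linearized at $v_{\nu-1}$, and the linearization error is at most $2\kappa\sigma_\nu^2$. Hence the excess cost satisfies (5.1) with $B=2\kappa$. Using an empirical estimate $\hat v_{\nu-1}$ adds at most $2\kappa\|\hat v_{\nu-1}-v_{\nu-1}\|$ per round. The expectation of this term tends to zero with the sample size, uniformly over fleets. ∎

The remaining upper bounds come from the following protocol.

**Algorithm 1** (parameter $\zeta\in(0,1)$).

1. Set $E_0=\{0\}$.
2. For $j=0,\dots,k-1$:
   - choose a finite $\zeta$-net of $E_j\cap B(0,2\kappa)$;
   - send each of its points $\lambda$ to many agents, and compute their mean report $\hat v[\lambda]$;
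   - let $E_{j+1}$ be the span of $E_j$, $r$ and these means.
3. Return the point of the last net that minimizes $\|\lambda/\kappa+r-\hat v[\lambda]\|$.

By Chebyshev's inequality, the sample sizes can be chosen so that all means have error at most $\zeta$ with probability at least $1-\zeta$. Outside this event, the excess cost is at most $8\kappa$, by (3.6). We work on this event. The symbol $o(1)$ denotes quantities that tend to zero with $\zeta$, uniformly over fleets, for fixed $\kappa$ and $k$.

Let $P_j$ be the orthogonal projection on $E_j$. For $x\in E_j\cap B(0,2\kappa)$, Lemma 3.1 gives $\operatorname{dist}(\nabla S(x),E_{j+1})\le18\zeta$. Consequently,
$$\langle\nabla S(x),u-P_{j+1}u\rangle=o(1)\qquad\text{for }\|u\|\le2\kappa.\tag{5.2}$$
Let $x_j$ minimize $S$ on $E_j$. Then $x_j=\kappa P_j(v[x_j]-r)$ belongs to $B(0,2\kappa)$. Define the nonincreasing sequences
$$\delta_j=S(x_j)-S(\bar\lambda),\qquad s_j=\|\bar\lambda-P_j\bar\lambda\|^2,\qquad\Psi_j=\delta_j+\frac{s_j}{2\kappa}.$$
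Strong convexity gives $s_j\le2\kappa\delta_j$. Smoothness gives $\|\nabla S(x_j)\|^2\le34\delta_j$, so (3.6) yields
$$\widehat J-J^*\le17\kappa\,\delta_{k-1}+o(1).\tag{5.3}$$

The vectors $\xi_j=P_{j+1}\nabla S(x_j)=(P_{j+1}-P_j)(r-v[x_j])$ are mutually orthogonal and have norm at most $2$. By strong convexity and (5.2),
$$\Psi_j\le\langle\nabla S(x_j),x_j-\bar\lambda\rangle\le\|\xi_j\|\sqrt{s_j-s_{j+1}}+o(1).\tag{5.4}$$
The first inequality also gives $\Psi_0\le4\kappa$.

The next lemma applies when a single operator controls the curvature.

**Lemma 5.2.** *One has*
$$\Psi_{j+m}\le\Big(1+\sqrt{m/(\kappa\Theta)}\Big)^{-m}\Psi_j+o(1)$$
*in each of the following cases: (a) $\delta_j\le1/(8\kappa)$ and $\Theta=16e^8$; (b) $\bar a<\infty$ and $\Theta=16e^{2\bar a}$.*

*Proof.* Take $A$ from Lemma 3.1, with $U=B(\bar\lambda,1)$ in case (a) and $U=L^2(0,1)$ in case (b). For $l\ge j$, let $\hat\xi_l=\xi_l/\|\xi_l\|$, with $\hat\xi_l=0$ if $\xi_l=0$. Set $\theta_l=\kappa\langle A\hat\xi_l,\hat\xi_l\rangle$. By orthogonality, $\sum\theta_l\le\kappa\Theta$.

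Consider the segment from $x_l$ to $x_l-\kappa\xi_l/(1+\theta_l)\in E_{l+1}$. As long as it stays in $U$, (3.4) gives $S\le S(x_l)$ on it. In case (a), this sublevel set lies in $B(\bar\lambda,1/2)$, so the segment cannot leave $U$. Thus, in both cases,
$$\delta_l-\delta_{l+1}\ge\frac{\kappa\|\xi_l\|^2}{2(1+\theta_l)}.$$
Inserting this in (5.4) and using $2\sqrt{ab}\le a+b$, we obtain
$$\Psi_l\le\sqrt{1+\theta_l}\,(\Psi_l-\Psi_{l+1})+o(1).$$
Hence $\Psi_{l+1}\le f(\theta_l)\Psi_l+o(1)$, where $f(\theta)=1-(1+\theta)^{-1/2}$. This function is increasing and concave, so the product of $m$ such factors is at most $f(\kappa\Theta/m)^m$. Finally, $f(\theta)\le(1+\theta^{-1/2})^{-1}$. ∎

It remains to reach case (a) without losing a logarithmic factor.

**Lemma 5.3.** *Let $1\le m\le\kappa$ and $t\in[0,1]$ satisfy $t^2(s_j-s_{j+4m})\le1$. Then*
$$\delta_{j+4m}\le(1-t)\delta_j+C_0m^{-3}+o(1),\qquad C_0:=2(16e^8+1).$$

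*Proof.* Set $u=(1-t)x_j+t\bar\lambda$ and $z_l=P_lu$ for $j\le l\le j+4m$. The increments $h_l=z_{l+1}-z_l$ are orthogonal, and $\sum\|h_l\|^2\le1$. All the $z_l$ therefore lie in $B(z_j,1)\cap B(0,2\kappa)$. Let $A$ be the operator of Lemma 3.1 for $B(z_j,1)$.

At most $m$ indices satisfy $\|h_l\|^2>1/m$. At most $m$ satisfy $\langle Ah_l,h_l\rangle>16e^8\|h_l\|^2/m$. We can thus select $m$ indices at which
$$\langle(A+\kappa^{-1})h_l,h_l\rangle\le C_0/(2m^2).$$
Start from $w_0=z_j$. At the $\nu$-th selected index $l$, put
$$y=(1-\sigma_\nu)w_{\nu-1}+\sigma_\nu z_l\in E_l,\qquad w_\nu=y+\sigma_\nu h_l\in E_{l+1}.$$
These points lie in the convex hull of the $z_l$. By (3.4), (5.2) and convexity at $y$,
$$S(w_\nu)\le(1-\sigma_\nu)S(w_{\nu-1})+\sigma_\nu S(u)+\frac{C_0\sigma_\nu^2}{4m^2}+o(1).$$
Then (5.1) gives $S(w_m)\le S(u)+C_0m^{-3}+o(1)$. Since $w_m\in E_{j+4m}$ and $S(u)-S(\bar\lambda)\le(1-t)\delta_j$, the lemma follows. ∎

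**Lemma 5.4.** *For $\kappa\ge C$ and $\zeta$ small enough, Algorithm 1 reaches $\delta_j\le1/(8\kappa)$ within $C\sqrt\kappa$ rounds.*

*Proof.* From (5.4) and $\|\xi_j\|\le2$, we get $\Psi_{j+1}\le\Psi_j-\Psi_j^2/(8\kappa)+o(1)$. By induction, $\Psi_j\le8\kappa/(j+2)+o(1)$. Thus $\delta_j\le\sqrt\kappa$ after $\lceil8\sqrt\kappa\rceil$ rounds.

Suppose now that $\delta_j\le\delta$, where $1/(8\kappa)\le\delta\le\sqrt\kappa$. Set
$$n=\lceil2(\kappa\delta)^{1/3}\rceil+1,\qquad t=2/n,\qquad m=\lceil(4C_0n/\delta)^{1/3}\rceil.$$
For large $\kappa$, one has $m\le C\kappa^{1/3}\le\kappa$. Run $2n$ blocks of $4m$ rounds. Since $s_j\le2\kappa\delta$, at least $n$ blocks decrease $s$ by at most $2\kappa\delta/n$. Lemma 5.3 applies to them, because $8\kappa\delta/n^3\le1$. At the end of the blocks, the gap is at most
$$e^{-2}\delta+C_0nm^{-3}+o(1)\le\delta/2.$$
This halving takes $8nm\le C\big((\kappa\delta)^{1/3}+\kappa^{4/9}\delta^{1/9}\big)$ rounds. For $\delta=2^{-i}\sqrt\kappa$, this is at most $C\sqrt\kappa\,2^{-i/9}$, which is summable in $i$. ∎

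We can now prove the main results. Note that $\vartheta(k)\asymp\min(k,k^{3/2}/\sqrt\kappa)$, and that $\mathcal E_k$ is nonincreasing.

*Proof of Theorem 2.1.* (i) Combine Theorem 4.1 and Lemma 5.1.

(ii) For $k\ge\sqrt\kappa$, one has $\vartheta(k)\ge\sqrt k/2$. The prefactor in Theorem 4.2 can thus be absorbed in the exponential, which gives the lower bound.

For $k\ge C\sqrt\kappa$, Lemma 5.4 provides $j\le k/2-1$ with $\delta_j\le1/(8\kappa)$, hence $\Psi_j\le1/(4\kappa)$. Apply Lemma 5.2(a) and (5.3), and let $\zeta\to0$. We obtain
$$\mathcal E_k\le5\Big(1+\sqrt{k/(32e^8\kappa)}\Big)^{-k/2}.$$
For large $\kappa$, this is at most $e^{-\vartheta(k)/C}$.

(iii) By (i), $K(\varepsilon)\ge\sqrt\kappa/C$. For $L=\log(1/\varepsilon)\le\kappa$, the relation $\vartheta(k)\asymp L$ is equivalent to $k\asymp\kappa^{1/3}L^{2/3}$. The claim then follows from (ii). ∎

*Proof of Theorem 2.2.* Lemma 5.2(b), applied from $j=0$, and (5.3) give
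$$\mathcal E_{k+1}\le68\kappa^2\Big(1+\sqrt{k/(16e^{2\bar a}\kappa)}\Big)^{-k}.$$
Let $L=\log(1/\varepsilon)\in[\log\kappa,\kappa]$. The right-hand side is at most $\varepsilon$ once $k\ge C(e^{2\bar a}\kappa)^{1/3}L^{2/3}$.

Conversely, suppose $k\le\eta\kappa^{1/3}L^{2/3}$. Then $\vartheta(k)\le\eta^{3/2}L$. Since $\kappa\le1/\varepsilon$, we also have $k\le C\eta\,\varepsilon^{-1/2}$. For a small absolute constant $\eta$, Theorem 4.2 gives $\mathcal E_k>\varepsilon$. ∎

## A Appendix

### A.1 Realization of a menu by a PDMP

This section proves Lemma 4.1. The word of the agent is recorded as a small delay of its continuous state.

*Construction.* Consider first a single menu, with window lengths $\tau_1,\dots,\tau_m$, and let $z$ range over $\mathbb R$. The agent starts at $z=0$ in mode $0$. From the origin, place consecutive intervals $W_1,I_1,\dots,W_m,I_m$, where $W_h$ has length $\tau_h$ and $I_h=[z_h,z_h+\eta]$.

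Fix a smooth function $\chi\ge0$, supported in $(0,1)$, with integral one. Define
$$b(0,z)=1,\qquad\frac1{b(1,z)}=1+\sum_{h=1}^m2^{-h}\chi\Big(\frac{z-z_h}\eta\Big).$$
Every trajectory spends a time $O(\eta)$ in the intervals $I_h$. For small $\eta$, it leaves $I_m$ before time $1/2$.

Call a trajectory *clean* if it does not jump in any $I_h$. If it crosses $I_h$ in mode $i_h$, then after $I_m$,
$$t-Z_t=\eta\sum_h2^{-h}i_h.$$
The sequence $(i_h)$ is in bijection with the word $w$ of jump parities in the intervals $W_h$. Distinct words therefore give distinct delays $d_w$.

Choose smooth functions $\chi_w$ with values in $[0,1]$, small disjoint supports, and $\chi_w(d_w)=1$. Set
$$c=0,\qquad p(t,i,z)=\sum_w\chi_w(t-z)a_w(t),\qquad g(i,z)=\sum_w\chi_w(1-z)\gamma_w.$$
A clean trajectory with word $w$ reports exactly $a_w$ and pays $\gamma_w$.

For several menus, place translated copies far apart, and let $m^0$ be uniform on their starting points. Multiply $b$ by a smooth cutoff equal to one near all reachable positions, and rescale $z$ to $[0,1]$. We obtain a fleet, indexed by $\eta$.

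*Convergence of the responses.* The value function satisfies $|\varphi^\lambda|\le\max_w\gamma_w+\|\lambda\|$, uniformly in $\eta$. The optimal intensities are therefore bounded, and a trajectory is clean with probability $1-O(\eta)$. By (3.1), $\varphi^\lambda$ varies by $O(\eta)$ along a characteristic crossing an interval $I_h$.

In $W_h$, both modes have the same characteristics and $p=0$, so (3.1) reduces exactly to the differential equation in (4.1). After $I_m$, the two modes are equivalent and no jump occurs. The value of a clean trajectory on leaving $I_m$ is $\gamma_w+\langle\lambda,a_w\rangle$.

By backward induction, the values and intensities along clean histories converge to those of the menu as $\eta\to0$, uniformly for bounded $\lambda$. Consequently:

- for each $\lambda$, the law of the report converges in total variation;
- for each $\lambda$, both $v[\lambda]$ and $G(\alpha[\lambda])$ converge;
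- the functions $S_\eta$ converge uniformly on $B(0,2\kappa)$.

By (3.6) and weak duality in the menu fleet, the last property gives $\limsup_{\eta\to0}J^*_\eta\le J_0$.

*Convergence of the run.* Each round contains finitely many prices. By induction on the rounds and dominated convergence, the law of the whole run, including its output, converges in total variation to its law on the menu fleet.

For each fixed output, the excess cost in the fleet $\eta$ is nonnegative, and its lower limit is at least $(\widehat J-J_0)_+$. Truncate this excess cost at a level $R$, use the convergence in total variation and Fatou's lemma, and let $R\to\infty$. This proves Lemma 4.1. ∎
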